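# The Round Complexity of Maximum-Entropy Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear free energy of the visitation measure can be maximized by alternating two operations: compute a visitation, then solve a linear regularized MDP. We ask how many alternations are needed when the dynamics are accessible only through these operations. For discount $\gamma$ and $A$ actions, put $h=\gamma/(1-\gamma)$ and $\Gamma=h\log A$. After $k$ rounds, mirror ascent maximizes the state entropy to within $\Gamma/k$. We prove that this is minimax optimal, including the constant, when $\Gamma\to\infty$ and $k\log\Gamma=o(\Gamma)$. The competitors are all deterministic methods with exact oracles and any call budget independent of the number of states. Even with two actions, getting within one nat takes $\Omega(h/\log h)$ rounds, for both the state entropy and the state–action entropy. For the latter, with $\gamma,k$ fixed and $A\to\infty$, the optimal error is $(1+o(1))\gamma^k\log A/(1-\gamma^k)$, again that of mirror ascent. The bounds extend to randomized methods if the oracles may make arbitrarily small errors.

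## 1 Introduction

Planning as inference reduces control with a linear reward to one soft Bellman equation. A state-entropy term breaks this reduction, because the reward then depends on the visitation of the policy being sought. Milosevic et al. [1] restore it iteratively: they linearize the free energy at the current visitation, solve the resulting regularized MDP, and repeat. Relative smoothness gives the rate $L_F/k$, where for the state entropy $L_F=h^2C$ and $C$ is a concentrability coefficient. Each iteration costs a complete planning problem. It is therefore natural to ask whether momentum, better step sizes, or many plans per iteration could reduce the number of iterations.

We answer this with a combination lock that reveals one digit of its key per round, even to an exact planner. Our results are as follows.

- **The sharp constant at long horizons** (§3). The minimax error for the state entropy lies between $(1-10\delta)\Gamma/k$ and $\Gamma/k$, where $\delta=(k\log\Gamma/\Gamma)^{1/3}$ and $\Gamma\ge3$. When $\delta$ is small, $L_F$ can thus be replaced by $h$, and no change of algorithm gains more.
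- **The sharp rate for each $k$, with many actions** (§3). Add any fixed nonnegative multiple of the policy entropy to the objective. For fixed $\gamma$ and $k$, mirror ascent is optimal up to an additive $O(\log\log A)$ as $A\to\infty$.
- **No square-root dependence on the horizon** (§3). With two actions and polynomially many states, $\Omega(h/\log h)$ rounds are needed to get within one nat, and $O(h)$ suffice.

All three concern deterministic methods in the oracle model of §2. Appendix D treats randomized methods with inexact oracles.

**Related work.** Hazan et al. [3] introduced maximum-entropy exploration through a planning oracle and a density oracle, and showed that $\tilde O(|\mathcal S|/\varepsilon^2)$ calls suffice. Reductions of general convex MDPs to linear ones are developed in [4]. Mirror descent with the conditional entropy is studied in [1, 2, 5], and its rate under relative smoothness comes from [6]. The constant $h$ follows from a known inequality between visitation and policy divergences [7, eq. (62)], so we claim no novelty for the upper bound. We know of no earlier matching lower bound in this oracle model.

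The closest lower bounds concern black-box relative smoothness. Dragomir et al. [8] rule out acceleration for a mirror map constructed together with the objective. Aguirre and Ostrovskii [9] obtain $L/(4(k+1))$ for the entropy on the $d$-simplex, a factor of order $\log d$ below the mirror descent guarantee. Both design an unknown objective. Here the objective is the entropy itself and the dynamics are unknown, and the bound recovers the horizon, the logarithm and the constant. Lower bounds for value iteration [10] count Bellman backups, whereas our oracle returns the Bellman fixed point in one call.

The proof uses a resisting oracle [11]. Its rank-one changes, orthogonal to past queries on both sides, follow the idea of Kornowski and Shamir [12]. We keep the kernel stochastic by the vertex-rounding argument of Beck and Fiala [13]. Combination locks are classical in exploration [14], and a related trade-off between rounds and approximation appears in distributed covering [15].

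## 2 Planning with two oracles

We use the resetting process of [1] with constant reset probability $1-\gamma\in(0,1)$. It has finite state and action spaces, $A=|\mathcal A|\ge2$, a restart law $\mu$ and a kernel $P$. The visitation of a stationary policy $\pi$ is the unique solution of

$$\nu(s,a)=\nu_S(s)\pi(a\mid s),\qquad \nu_S=(1-\gamma)\mu+\gamma P^{\top}\nu. \tag{1}$$

A mixture of policies has the corresponding convex combination as its visitation. This is again the visitation of a stationary policy [16].

Let $\varphi(\nu)=\sum_{s,a}\nu(s,a)\log\pi(a\mid s)$ be the negative conditional entropy. Its Bregman divergence is

$$D_\varphi(\nu\|\nu')=\sum_s\nu_S(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi'(\cdot\mid s)\big).$$

We maximize

$$F_\beta(\nu)=H(\nu_S)-\beta\varphi(\nu),\qquad \beta\ge0 .$$

Thus $F_0$ is the state entropy. The state–action entropy $F_1$ is, up to a constant, the biased-model free energy of [1, §4.2] with zero reward and uniform preferences. Logarithms are natural.

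**Oracles.** A method knows $\mathcal S,\mathcal A,\mu,\gamma$ and $\beta$, but not $P$. It can make two kinds of call.

1. A *visitation call* submits a stationary policy and receives its visitation.
2. A *planning call* submits a reward $r$ and, for each state, a map $f_s:\mathbb R^{\mathcal A}\to\mathbb R$ that is 1-Lipschitz in the sup norm. It receives the unique solution of

$$Q=r+\gamma PV,\qquad V(s)=f_s(Q(s,\cdot)). \tag{2}$$

Planning calls include optimal control, soft planning with any reference policy and temperature, and policy evaluation.

**Rounds.** A *round* is a phase of visitation calls followed by a phase of planning calls. All calls may be adaptive, and computation on the exact real answers is free. After $k\ge1$ rounds the method outputs a stationary policy or a mixture of such policies. It has *budget* $M$ if its calls and output components number at most $M$ in total. Its *error* is $\max F_\beta-F_\beta(\hat\nu)$, where $\hat\nu$ is the visitation of its output. For fixed $\gamma$ and $A$, define

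$$\mathrm{err}_\beta(k)=\inf_M\ \sup_{\mathcal S,\mu}\ \inf_{\text{deterministic methods}}\ \sup_P\ \big[\max F_\beta-F_\beta(\hat\nu)\big].$$

The budget is arbitrary but may not grow with $|\mathcal S|$. Some such restriction is needed, since $|\mathcal S|$ planning calls reveal $P$.

**The benchmark.** The implicit mirror step of [1] uses one call of each kind. Appendix A recalls the proof of its guarantee.

**Proposition 1.** *After $k$ rounds, mirror ascent from the uniform policy with step $1/(h+\beta)$ has error at most*

$$U_\beta(k):=\frac{h\log A}{\sum_{j=0}^{k-1}(1+\beta/h)^j}.$$

*In particular, $U_0(k)=\Gamma/k$ and $U_1(k)=\gamma^k\log A/(1-\gamma^k)$.*

## 3 Lower bounds on the number of rounds

**Long horizons.** The first result holds for every number of actions.

**Theorem 1.** *Let $\Gamma=h\log A\ge3$ and $\delta=(k\log\Gamma/\Gamma)^{1/3}$. Then*

$$(1-10\delta)\,\frac{\Gamma}{k}\ \le\ \mathrm{err}_0(k)\ \le\ \frac{\Gamma}{k}.$$

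For $k\le\Gamma/\varepsilon$ we have $\delta\le(\log\Gamma/\varepsilon)^{1/3}$. So if $\Gamma\to\infty$ with $\log\Gamma\ll\varepsilon\ll\Gamma$, the optimal number of rounds for accuracy $\varepsilon$ is

$$(1+o(1))\,\frac{\gamma\log A}{(1-\gamma)\,\varepsilon}.$$

Taking $\delta\le1/20$ shows that every accuracy $\varepsilon\le\log\Gamma$ requires more than $\Gamma/(8000\log\Gamma)$ rounds.

**Many actions.** For $\beta>0$ the objective is strongly concave relative to $\varphi$, with condition number at most $1+h/\beta$. In Euclidean geometry, momentum would replace this number by its square root. Here the unaccelerated rate is optimal.

**Theorem 2.** *Fix $\gamma$, $\beta\ge0$ and $k$. As $A\to\infty$,*

$$U_\beta(k)-O(\log\log A)\ \le\ \mathrm{err}_\beta(k)\ \le\ U_\beta(k),$$

*where the implied constant depends only on $\gamma,\beta,k$.*

**Small instances.** The next result also excludes methods whose complexity is polylogarithmic in $|\mathcal S|$ and proportional to $\sqrt h$.

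**Theorem 3.** *Let $A=2$, $\beta\in[0,1]$, $h\ge4$ and $k\le h/(128\log h)$. For every $M$ there are $\mathcal S,\mu$ with $|\mathcal S|\le h^{O(1)}M^2$ on which every deterministic $k$-round method with budget $M$ has error at least $3\log h$ for some kernel.*

By Proposition 1, $\lceil h\log2\rceil$ rounds give error at most $1$ in this setting.

## 4 A lock that withstands an exact planner

One planning call opens an ordinary combination lock, because values propagate backwards through all its stages. We block this with *decoys*. A decoy is a small set of outcomes that has the same average as the full set under every value function computed so far. The planner finds one digit of the key, but most trajectories using that digit end in a decoy. A visitation call exposes the decoy, and the next planning phase finds one more digit.

Informally, a digit with $B$ values can hide a decoy about $B$ times too small, at a loss of $\log B$ nats. Spelling $k$ digits takes $k\log B/\log A$ steps, so a life of mean length $h$ crosses about $\Gamma/(k\log B)$ locks. If the state records their outcomes, the losses add up to $\Gamma/k$.

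### 4.1 The state space

**Parameters.** Fix $k$ and $M$. Choose integers $m,\ell,R\ge1$, $N\ge2$ and $B_0,\dots,B_k\ge2kN$. Put

$$B_{k+1}=N,\quad B=\max_jB_j,\quad \kappa=1/N,\quad p_j=1/B_j,\quad \theta_j=N/B_j .$$

Digit $j\in\{1,\dots,k+1\}$ takes $B_j$ values. Cut the digits into $m$ nonempty consecutive groups and assign them, in this order, to *stages* $m-1,\dots,0$. We require the product of the $B_j$ in each group to be at most $A^\ell$. The digit strings of each stage can then be coded by distinct words in $\mathcal A^\ell$. Let $n$ be a multiple of $B_0$ with

$$n\ge16B^2(k+1)^2(M+2). \tag{3}$$

**One lock.** A lock has layers of *points* $Y_0=\dots=Y_{m-1}=[n]$ and $Y_m=[n]\sqcup Z_0$, where $|Z_0|=n/B_0$. An *edge* of stage $t$ is a pair $e\in Y_t\times\mathcal A^\ell$. Its *row* $P_e$ is a law on $Y_{t+1}$. The lock is entered at a uniform point of $Y_0$. At each point the agent spells a word of $\ell$ actions, and the next point is drawn from that edge's row. The point reached in $Y_m$ is the *exit*.

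**The process.** There is a separate lock for each record $\omega\in Y_m^i$ of $i<R$ earlier exits. A state consists of the record, the stage, the point and the incomplete word. An edge is therefore a state–action pair. On exit, the agent appends the exit to its record and enters the next lock. After $R$ exits it moves to an absorbing state $(\omega,y)$, with $y$ uniform in $[n]$. The law $\mu$ enters the first lock.

For a value function $V$ and $y\in Y_t$ with $t<m$, write $V(y)$ for the value at that point with the empty word. For an exit $y$, let $V(y)$ be the average over the $n$ states that can follow it.

Initially all rows of stages $t<m-1$ are uniform. All rows of stage $m-1$ equal $\kappa\,\mathrm{Unif}[n]+(1-\kappa)\,\mathrm{Unif}(Z_0)$.

### 4.2 The adversary

The adversary answers each call exactly in its current model and records the returned $\nu$ or $V$. It also records the initial visitation of the uniform policy and, at the end, the visitation of each output component. Between phases it changes rows in every lock separately.

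**Invisible changes.** Call a change $P_e\mapsto P_e+\xi(e)\zeta$ within one stage *invisible* if

$$\sum_e\xi(e)\nu(e)=0\quad\text{and}\quad\langle\zeta,V\rangle=0$$

for all recorded $\nu$ and $V$. Such a change preserves $P^\top\nu$ and $PV$. Since (1) and (2) have unique solutions, it preserves every recorded answer.

**Lemma 1 (rounding).** *Let $Y$ be finite, let $\Delta$ be a simplex and let $q\in\Delta$. Given $c$ linear functionals on $\Delta^Y$, some $x\in\Delta^Y$ gives them the same values as the constant function $q$, and $x(y)$ is a vertex of $\Delta$ for all but at most $c$ points $y$.*

*Proof.* Take an extreme point of the nonempty polytope of solutions. Suppose $c+1$ of its coordinates are not vertices. Each of them can be moved both ways along some direction. A nonzero combination of these directions annihilates the $c$ functionals, contradicting extremality. ∎

We call this *rounding $q$ while preserving* the functionals. A point that ever receives a non-vertex value becomes *exceptional*. All other points are *regular*.

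**Bookkeeping.** The adversary maintains the following objects.

- A frontier stage $f$, initially $m-1$.
- A *live law* $u_t$ on $Y_t$ for each $t>f$, initially $u_m=\mathrm{Unif}[n]$. Let $L_t$ be the set of regular points in its support.
- A law $d$ on $Y_{f+1}$, initially $\mathrm{Unif}(Z_0)$.
- A key prefix for each regular point of $Y_f$, initially empty. An edge from that point is a *candidate* if its word codes a digit string extending the prefix.
- A complete key, that is, one edge $e(y)$, for each regular point of $Y_t$ with $f<t<m$.

During each visitation phase, and when the output is announced, three invariants will hold.

- **(I1)** For $f<t<m$ and $y\in L_t$, the key $e(y)$ has row $u_{t+1}$.
- **(I2)** Every candidate has row $w:=\kappa u_{f+1}+(1-\kappa)d$. Moreover $d(L_{f+1})=0$, and $\langle u_{f+1}-d,V\rangle=0$ for every recorded $V$.
- **(I3)** In each stage $t\ge f$, every edge from a regular point, other than the keys in (I1), gives mass at most $\kappa$ to $L_{t+1}$.

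In the moves below, functionals are preserved for all recorded $V$ and $\nu$.

**Opening digit $j$.** This move precedes the planning phase of round $j$. For $j=k+1$ it follows the output.

*(a) If digit $j$ belongs to stage $f-1$, first move the frontier.* Each regular $y\in Y_f$ has a single candidate, which becomes its key $e(y)$. Round $\kappa$ to $\sigma:Y_f\to[0,1]$, preserving

$$\sum_y\sigma(y),\qquad \sum_y\sigma(y)V(y),\qquad \sum_{y\text{ with a key}}\sigma(y)\nu(e(y)).$$

Give each of these keys the row

$$w+(\sigma(y)-\kappa)(u_{f+1}-d)=\sigma(y)u_{f+1}+(1-\sigma(y))d. \tag{4}$$

Then set $u_f=\sigma/(\kappa n)$ and $d=(1-\sigma)/((1-\kappa)n)$, and decrease $f$ by one. The new frontier has empty prefixes and $w$ is uniform.

*(b) Choose the digit.* Let $E$ be the set of candidates, and $E(y,b)$ those from $y$ whose digit $j$ equals $b$. Round the uniform law on $[B_j]$ to laws $x(y)$, preserving $\sum_{y,b}x_b(y)\nu(E(y,b))$. For $e\in E(y,b)$ put

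$$\xi(e)=\frac{x_b(y)-p_j}{1-p_j},\qquad P_e=w+\xi(e)\,(u_{f+1}-w). \tag{5}$$

If $x(y)$ is the vertex $b$, append $b$ to the key prefix of $y$.

**Splitting off decoy $j$.** This move follows the planning phase of round $j\le k$. For each $t>f$, round $\theta_j$ to $\sigma_t:\operatorname{supp}u_t\to[0,1]$, preserving

$$\sum_y\sigma_t(y)u_t(y),\qquad \sum_y\sigma_t(y)u_t(y)V(y),\qquad \sum_{y\in L_t}\sigma_t(y)\nu(e(y)).$$

The last sum is omitted for $t=m$, and $L_t$ refers to the set before the move. Define the laws

$$z_t=\frac{\sigma_tu_t}{\theta_j},\qquad u_t'=\frac{(1-\sigma_t)u_t}{1-\theta_j}.$$

For $f<t<m$ and $y\in L_t$, give the key $e(y)$ the row

$$u_{t+1}+(\sigma_t(y)-\theta_j)(z_{t+1}-u'_{t+1})=\sigma_t(y)z_{t+1}+(1-\sigma_t(y))u'_{t+1}. \tag{6}$$

With $E,\xi,w$ as in (5), give each $e\in E$ the row

$$P_e=w+\xi(e)(w'-w),\qquad w':=\kappa u'_{f+1}+(1-\kappa)z_{f+1}. \tag{7}$$

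Finally replace each $u_t$ by $u'_t$, and $d$ by $z_{f+1}$.

### 4.3 What the lock achieves

**Lemma 2.** *All changes are invisible, and (I1)–(I3) hold at the stated times. Every row is a probability vector with entries at most $2B/n$. Always $u_t\le2N/n$ and $u_m\le2/n$. Each layer has at most $2(k+1)(M+2)$ exceptional points.*

By Lemma 2, a deterministic method run on the final kernel makes the same calls and gives the same output as in its game with the adversary. The output has the same visitation $\hat\nu$ in the model $P^-$ just before the last move. In that model no policy can reliably reach the live exits.

We compare $\hat\nu$ with the visitation $\nu^\star$ of the *key policy* in the final model. This policy spells the key of each regular point, acts arbitrarily at exceptional points, and is uniform at absorbing states.

**Proposition 2.** *Suppose $B_0=\dots=B_k=B$ and $N\ge m+1$. Put $T=m\ell$ and*

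$$G=\Big(1-\frac{m+1}{N}\Big)\log B-\log(12kN).$$

*Then*

$$H(\nu_S^\star)-H(\hat\nu_S)\ \ge\ G\sum_{i=1}^R\gamma^{iT}-(1-\gamma^{RT})\big[\log(3N)+(\ell-1)\log A\big].$$

Appendix B proves both statements. Appendix C derives Theorems 1 and 3 from Proposition 2, and obtains Theorem 2 from a one-step lock with unequal digits.

The hard instances satisfy the full-support assumption on visitations in [1], because the uniform policy's visitation is positive and is preserved. The restart law can also be made positive. Invisibility does not depend on $\mu$, and mixing in a sufficiently small uniform component changes all entropies arbitrarily little.

## 5 Conclusion

In the regimes of Theorems 1 and 2, the alternation between inference and planning proposed in [1] is optimal among deterministic methods once its step size is set to $1/(h+\beta)$. The remaining factor of the horizon is a cost of the oracle model itself: exact planning and large batches of calls do not remove it. For the state entropy, our bounds leave a factor $\log\Gamma$ open at constant accuracy, and they do not determine the dependence on $\varepsilon$ as $\varepsilon\to0$. Randomized methods with exact oracles also remain open.

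## A Details on mirror ascent

**Proof of Proposition 1.** Let $\nu'$ be the visitation of a positive policy. Joint convexity, data processing and the chain rule, applied to (1), give

$$\mathrm{KL}(\nu_S\|\nu'_S)\le\gamma\,\mathrm{KL}(\nu\|\nu')=\gamma\,\mathrm{KL}(\nu_S\|\nu_S')+\gamma D_\varphi(\nu\|\nu').$$

Hence $\mathrm{KL}(\nu_S\|\nu'_S)\le hD_\varphi(\nu\|\nu')$.

Put $L=h+\beta$ and $r_j=-\log\nu_{j,S}-\beta\log\pi_j$, with reward zero at unreachable states. Then

$$\beta D_\varphi(\nu\|\nu_j)\ \le\ \langle r_j,\nu\rangle-F_\beta(\nu)\ \le\ LD_\varphi(\nu\|\nu_j). \tag{8}$$

The mirror step solves (2) with $f_s(q)=L\log\sum_a\pi_j(a\mid s)e^{q_a/L}$ and sets $\pi_{j+1}\propto\pi_je^{Q/L}$. Thus $L\log(\pi_{j+1}/\pi_j)=r_j+\gamma PV-V$. Pairing with any visitation $\nu$ gives

$$\langle r_j,\nu\rangle=c+LD_\varphi(\nu\|\nu_j)-LD_\varphi(\nu\|\nu_{j+1}),\qquad c=(1-\gamma)\langle\mu,V\rangle .$$

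The upper bound in (8) gives $F_\beta(\nu_{j+1})\ge c$. The lower bound then gives

$$F_\beta(\nu)-F_\beta(\nu_{j+1})\le hD_\varphi(\nu\|\nu_j)-LD_\varphi(\nu\|\nu_{j+1}).$$

Taking $\nu=\nu_j$ shows that the objective is nondecreasing. Now take $\nu$ optimal, multiply by $(L/h)^j$ and sum over $j<k$. The sum telescopes, and $D_\varphi(\nu\|\nu_0)\le\log A$. ∎

## B Details on the lock

### B.1 Proof of Lemma 2

The invariants hold initially, since no value function has been recorded. We check each move.

**Moving the frontier.** The change (4) is invisible by the third preserved sum and (I2). Keys with $\sigma(y)=1$ receive $u_{f+1}$. Keys with $\sigma(y)=0$ receive the old $d$, which gives no mass to $L_{f+1}$.

The first two preserved sums make the new live law and the new $d$ probability vectors that agree on all recorded $V$. The new $d$ vanishes on the new live set. The rows of the new frontier are still uniform, so they equal the new $w$. Thus (I1)–(I3) hold again.

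**Choosing the digit.** The rounding gives $\sum_e\xi(e)\nu(e)=0$. Also $u_{f+1}-w=(1-\kappa)(u_{f+1}-d)$ annihilates every recorded $V$. So (5) is invisible.

Write $p=p_j$. The rows for $x_b(y)=1$ and $x_b(y)=0$ are respectively

$$u_{f+1}\qquad\text{and}\qquad\frac{(\kappa-p)u_{f+1}+(1-\kappa)d}{1-p}.$$

Both are laws because $p\le\kappa$. Fractional values give mixtures of them.

**Splitting.** Write $\theta=\theta_j$. We have $u_t=(1-\theta)u'_t+\theta z_t$, and these three laws agree on every recorded $V$. Together with the third preserved sum, this makes (6) invisible.

Passing from (5) to (7) adds $\xi(e)(w'-u_{f+1})$. This is invisible too, because no visitation has been recorded since $\xi$ was chosen.

Since $\kappa\theta=p$, the rows in (7) for $x_b(y)=1$ and $x_b(y)=0$ are respectively

$$w'\qquad\text{and}\qquad\frac{\kappa(1-\theta-p)\,u'_{f+1}+\kappa p\,z_{f+1}+(1-\kappa)\,d}{1-p}, \tag{9}$$

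where $d$ is the law before the split. All coefficients are nonnegative, as $\theta\le1/2$ and $p\le1/4$.

The new live set $L'_t$ consists of the points of $L_t$ with $\sigma_t=0$. Hence $z_t(L'_t)=0$, and (I1) follows from (6). The new candidates have row $w'$, which gives (I2).

For (I3), both rows in (9) give mass at most $\kappa$ to $L'_{f+1}$. Keys with $\sigma_t=1$ give no mass to $L'_{t+1}$. Unchanged rows keep their bound because live sets only shrink.

**Sizes.** We have $\prod_{j\le k}(1-\theta_j)\ge1/2$. A live law starts with entries at most $N/n$, or $1/n$ in the last layer, so it never exceeds twice these values. The decoy in split $j$ has entries at most $2N/(n\theta_j)=2B_j/n$. The remaining laws $d$ have entries at most $\max(2,B_0)/n$. Every row is a mixture of these laws.

Finally, a layer undergoes at most $2(k+1)$ roundings, each preserving at most $M+2$ functionals. Lemma 1 bounds its exceptional points. ∎

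### B.2 Proof of Proposition 2

By Lemma 2 and (3), each point drawn in a lock is exceptional with probability at most $1/(4B(k+1))$. Since $m\le k+1$, under any policy

$$\Pr[\text{a run through the lock meets an exceptional point}]\le\frac1{2B}. \tag{10}$$

**The key policy.** This paragraph does not use equality of the $B_j$. In the final model, every regular point of $Y_0$ has a key with row $u_1$, and (I1) holds. Until it meets an exceptional point, the key policy therefore draws its point in layer $t$ from $u_t$.

By (10) and the bound on rows, the law of that point is at most $u_t+1/n$ entrywise. Entropy is at least minus the logarithm of the largest probability. Hence, within any lock,

$$H(y_t)\ge\log\frac{n}{3N}\quad(t<m),\qquad H(y_m)\ge\log\frac n3. \tag{11}$$

**The output.** We use an elementary bound. Let $1\le c\le b$ and $0\le\epsilon\le1$. Suppose the exit lies in a set of at most $2cn/b$ points with probability at least $1-\epsilon$. Conditioning on membership and using $|Y_m|\le2n$ gives

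$$H(y_m)\le\log n-(1-\epsilon)\log b+\log(4c). \tag{12}$$

Now work in $P^-$, with a stationary policy whose visitation is $\hat\nu$. Suppose a run meets no exceptional point and exits in $L_m$. Consider the first layer $t>f$ at which it is in $L_t$. It entered that layer through an edge covered by (I3). A union bound and (10) show that the exit is live or exceptional with probability at most

$$m\kappa+\frac1{2B}\le\frac{m+1}{N}.$$

All other exits lie in $Z_0$ or in $[n]\setminus\operatorname{supp}u_m$. With $\theta=N/B$, we have $u_m\le1/(n(1-\theta)^k)$. Its support therefore has at least $n(1-k\theta)$ points, and there are at most $n/B+kNn/B\le2kNn/B$ other exits.

Applying (12) with $c=kN$ and $b=B$ gives

$$H(y_m)\le\log(n/3)-G \tag{13}$$

in every lock.

**Adding the locks.** A state determines its depth, the number of steps since the restart, capped at $RT$. Under every policy the depth is at least $i$ with probability $\gamma^i$, for $i\le RT$. Its entropy therefore cancels in the comparison.

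Given the depth, apply the chain rule to the record, the current point and the incomplete word. By (11) and (13), each completed lock contributes at least $G$ more under the key policy than under the output. The expected number of completed locks is $\sum_{i=1}^R\gamma^{iT}$.

At a nonabsorbing state, the point and word contribute at most $\log n+(\ell-1)\log A$ under the output. They contribute at least $\log(n/(3N))$ under the key policy. At an absorbing state, both contribute $\log n$. Nonabsorbing states have total mass $1-\gamma^{RT}$, which proves the claim. ∎

## C Proofs of the lower bounds

### C.1 Theorem 1

We may assume $\delta<1/10$. Put $\Delta=\Gamma/k$ and $\lambda_0=\delta^2\Delta$. Then

$$\log\Gamma=\delta\lambda_0,\qquad k/\Gamma\le\delta^3\le10^{-3}.$$

We use $m$ stages with $g$ digits each, and put the final digit of size $N$ in stage $0$ as well. This defeats $k'=mg$ rounds. There are two cases.

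- If $\log A\le\delta\Delta$, take $m=k$, $g=1$ and $\ell=\lceil\lambda_0/\log A\rceil$. Then $\lambda_0\le\ell\log A\le2\delta\Delta$, so $T=k\ell\le2\delta h$.
- If $\log A>\delta\Delta$, take $\ell=1$, $m=\lceil k\lambda_0/\log A\rceil$ and $g=\lceil k/m\rceil$. Then $m-1\le\min(\delta^2h,\delta k)$ and $k\le mg\le k+m-1$.

Put $\lambda=\ell\log A/g=T\log A/k'$. In both cases,

$$k\le k'\le(1+\delta)k,\qquad T-1\le2\delta h,\qquad \lambda\ge\lambda_0/2,\qquad(\ell-1)\log A\le\lambda_0 .$$

Take $N=\lceil\Gamma\rceil$ and $B=\lfloor e^\lambda/N\rfloor$. Then $B^gN\le A^\ell$. Also $\log\Gamma\le2\delta\lambda$, so $e^\lambda\ge\Gamma^5$ and $B\ge2k'N$. The parameters are admissible.

Next, $(m+1)/N\le4\delta^3\le\delta/4$ and $24k'N^2\le\Gamma^3$. Since $B\ge e^\lambda/(2N)$,

$$G\ge(1-\delta/4)\lambda-\log(24k'N^2)\ge(1-6.25\,\delta)\lambda .$$

Let $\tau$ be geometric with $\Pr[\tau\ge i]=\gamma^i$, so that $\mathbb E\tau=h$. Then

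$$\sum_{i\ge1}\gamma^{iT}=\mathbb E\lfloor\tau/T\rfloor\ge\frac{h-T+1}{T}\ge(1-2\delta)\frac hT .$$

Multiplying by $\lambda$ gives at least $(1-2\delta)\Gamma/k'\ge(1-3\delta)\Delta$.

The bracket in Proposition 2 is at most $2\log\Gamma+\lambda_0\le\delta\Delta/4$. As $R\to\infty$, the lower bound in Proposition 2 thus tends to at least $(1-9.5\,\delta)\Delta$. A finite $R$ gives $(1-10\delta)\Delta$, and Proposition 1 supplies the upper bound. ∎

### C.2 Theorem 2

Write $U=U_\beta(k)$. For $0\le j\le k$ define

$$\lambda_j=\frac Uh\Big(1+\frac\beta h\Big)^{k-j},\qquad s_j=\sum_{i=j+1}^k\lambda_i .$$

Summing the geometric series gives

$$s_0=\log A,\qquad h\lambda_j-\beta s_j=U. \tag{14}$$

Take $m=\ell=1$, $N=\lceil\log A\rceil$ and $B_j=\lfloor e^{\lambda_j}/N\rfloor$. Each $\lambda_j$ is a fixed positive multiple of $\log A$, and $B_1\cdots B_kN\le A$. So these parameters are admissible for large $A$.

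**Reduction to one lock.** Define the score of a lock as $hH(y_1)+\beta H(a\mid y_0)$. Since $\gamma^{i+1}=(1-\gamma)\gamma^ih$, the chain rule gives

$$F_\beta=\text{const}+\sum_{i=0}^{R-1}(1-\gamma)\gamma^i\,\mathbb E[\text{score of lock }i+1]+\beta\gamma^RH(a\mid\text{absorbing state}).$$

The expectation is over the record, and the constant does not depend on the policy or the rows. The key policy maximizes the last term. By (11), its score in every lock is at least $h\log(n/3)$.

**The score of the output.** Work in $P^-$. For regular $y_0$, let $J\in\{0,\dots,k\}$ be the number of leading digits of $a$ that agree with the key prefix. Put $J=0$ if $a$ codes no digit string, and $J=*$ if $y_0$ is exceptional.

Let $z^{(0)}=\mathrm{Unif}(Z_0)$, and let $z^{(j)}$ be the decoy created in split $j$. By (9) and (I2), an edge with $J=j$ has a row that is a mixture with weight at least $1-\kappa$ on $z^{(j)}$.

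For $j\ge1$, each regular point in the support of $z^{(j)}$ has mass at least $1/(n\theta_j)$. There are at most $n/B$ exceptional points. Hence the support has at most $2Nn/B_j$ points, and the same bound holds for $j=0$. By (12),

$$H(y_1\mid J=j)\le\log n-\lambda_j+O(\log\log A).$$

Given $y_0$ and $J=j$, there are at most $Ne^{s_j}$ possible actions. So (14) yields

$$hH(y_1\mid J=j)+\beta H(a\mid y_0,J=j)\le h\log n-U+O(\log\log A).$$

On $J=*$, the left side exceeds this bound by at most $O(\log A)$. That event has probability at most $1/B$, so it adds $O(1)$. Removing the conditioning on $J$ adds at most $(h+\beta)\log(k+2)$.

The key policy therefore wins by $U-O(\log\log A)$ in every lock. Choosing $R$ with $\gamma^R\log A\le1$ completes the proof. ∎

### C.3 Theorem 3

Take $R=1$ and $m=k$, with one digit per stage and the final digit added to stage $0$. Put

$$\ell=\lceil10\log_2h\rceil,\qquad\lambda=\ell\log2,\qquad N=\lceil h\rceil,\qquad B=\lfloor2^\ell/N\rfloor .$$

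Then $BN\le2^\ell$ and $B\ge h^9/4\ge2kN$, so the parameters are admissible.

Since $20\le\ell\le16\log h$, we have $T=k\ell\le h/8$, and hence $\gamma^T\ge7/8$. Also $(k+1)/N\le1/20$ and $24kN^2\le h^3$. Using $\lambda\ge10\log h$,

$$G\ge0.95\lambda-3\log h\ge0.65\lambda .$$

The bracket in Proposition 2 is at most $1.3\lambda$. The policy entropy changes the comparison by at most $\log2$. Thus the error is at least

$$\tfrac78(0.65\lambda)-\tfrac18(1.3\lambda)-\log2\ \ge\ 0.4\lambda-\log2\ \ge\ 3\log h .$$

The least admissible $n$ is $h^{O(1)}M$, and $|\mathcal S|\le kn2^\ell+2n^2$. ∎

## D Randomized methods

Say that an oracle has *tolerance* $\tau$ if its visitations have $\ell_1$ error at most $\tau$, and its answers $(\hat Q,\hat V)$ have sup-norm error at most $\tau\|\hat V\|_\infty$.

**Proposition 3.** *Fix the parameters of any of Theorems 1–3, a budget $M$ and $\tau>0$. There are $\mathcal S,\mu$ and a distribution over kernels and oracles of tolerance $\tau$ with the following property. With probability at least $1-\tau$, any given randomized $k$-round method with budget $M$ has error at least the theorem's lower bound minus $\tau$. The size bound of Theorem 3 is not asserted here.*

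*Proof.* Take $n$ to be a large multiple of $NB_0\cdots B_k$, with all other parameters fixed. Replace Lemma 1 by random choices:

- Choose the digits independently and uniformly.
- Let $\sigma$ indicate a uniform subset of $Y_f$ of proportion $\kappa$.
- Let $\sigma_t$ indicate a uniform subset of $L_t$ of proportion $\theta_j$.

There are now no exceptional points. The choices ignore the transcript, so the whole sequence of models can be drawn in advance. The invariants, apart from agreement on recorded $V$, still hold. So do the entropy estimates for $P^-$ and for the final kernel $P$.

First consider the game in which each call is answered in the current model. Every change has the form $\xi(e)\zeta$, with $|\xi|\le1$ and $\|\zeta\|_1\le2$. As checked in B.1, the rounding that defines $\xi$ comes after every $\nu$ recorded before the change. The rounding that defines $\zeta$ likewise comes after every $V$ recorded before the change; at the first opening there is no such $V$.

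We use Hoeffding's inequality [17]. A sum of $n'$ terms, independent or sampled without replacement, each in an interval of length $b$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(n'b^2)}$.

All sampled sets have size $\Theta(n)$. By the bound on rows, each point carries at most a fraction $2B/n$ of the mass that a recorded $\nu$ puts on the edges of its stage. Hence, except with probability $e^{-\Omega(\sqrt n)}$,

$$|\langle\zeta,V\rangle|\le n^{-1/4}\|V\|_\infty,\qquad\Big|\sum_e\xi(e)\nu(e)\Big|\le n^{-1/4}\,\nu(\text{edges of the stage}).$$

There are only polynomially many locks, so with probability $1-o(1)$ these bounds hold for all changes and all earlier records.

Each row changes $O(k)$ times. For an answer computed in an intermediate model $P'$, it follows that

$$\|(P-P')V\|_\infty=O(n^{-1/4})\|V\|_\infty,\qquad\|(P-P')^\top\nu\|_1=O(n^{-1/4}).$$

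Equations (1) and (2) are $\gamma$-contractions in these norms. For large $n$, all answers are therefore within tolerance for $P$. The actual oracle returns these answers whenever they are within tolerance, and the exact answer otherwise. It is always valid, and it reproduces the game with probability $1-o(1)$.

Finally, the output's visitations in $P^-$ and $P$ differ by $O(n^{-1/4})$ in $\ell_1$. Since $|\mathcal S|$ is polynomial in $n$, their objective values differ by $O(n^{-1/4}\log n)$. Taking $n$ large proves the claim. ∎
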